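# The Exact Price of Uncertainty in High-Order Data-Driven Control: A Closed-Loop Separation Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Final Control Error (FCE) approach splits data-driven predictive control into estimating a long ARX predictor with its covariance, and optimizing a regularized open-loop cost. We determine what the same data allow in closed loop. We consider multivariable Gaussian ARX plants of order $\rho$, with known noise covariance, observed for $N\sim\alpha\rho\log\rho$ samples in a known experiment whose loop and inverse are uniformly bounded. A design is any map from data to a strictly causal linear time-invariant controller of any order. As $\rho\to\infty$, we find the smallest quadratic cost that can be guaranteed with high probability over a shrinking neighborhood of a given plant. It is the value of a mixed $H_2/H_\infty$ problem that bounds the Cramér–Rao variance of the loop gain by $1/\log\rho$ at every frequency, provided that the experiment's own loop satisfies this bound strictly. Every design fails to reach a lower cost, with probability tending to one, on some plant of the neighborhood. A single design, which identifies, validates and then optimizes, attains the value. Around a fixed plant with an $\ell_1$ predictor and for $\alpha>1$, the constraint says that the closed-loop spectrum must not exceed $\alpha$ times the training spectrum.

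## 1 Introduction

Data-driven predictive control (DDPC) computes control actions from a recorded trajectory [2], and relies on regularization when the record is noisy [3]. Chiuso, Fabris, Breschi and Formentin [1] derived the regularizer instead of tuning it. Their Final Control Error depends on the data only through the mean and covariance of a long ARX predictor, which gives a separation principle (see also [4]). That criterion is an open-loop average, and [1] leaves stability guarantees and quantile criteria open. The underlying question is this: *given $N$ samples and a predictor of length $\rho$, what closed-loop cost can any method guarantee, and how must uncertainty enter the design?*

The literature offers two kinds of partial answer. On the side of sufficiency, identification for control combines variance expressions with robust synthesis [5,6]. The closest finite-sample results are [7], which determines the minimax $H_\infty$ estimation error of FIR plants up to constants, logarithm included, and [8], which bounds the cost of a robust design for such plants. These results do not exclude that a direct method does better.

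On the side of necessity, [9] bounds the local minimax excess LQG cost at order $1/N$, for a fixed number of parameters and after a burn-in time. Cramér–Rao bounds for finite-horizon DDPC are given in [10], and particular families that are hard to stabilize are constructed in [11,12].

We give matching answers in the high-order regime $N\sim\alpha\rho\log\rho$, where the loss due to uncertainty need not vanish. The following results hold as $\rho\to\infty$, in the local minimax sense, under the assumptions of Section 3.

- We prove a **strong converse for all linear time-invariant designs**, direct or indirect (Theorem 1). The limit is an explicit mixed $H_2/H_\infty$ value, with the exact constant.
- We prove a **closed-loop separation principle** (Theorem 2). A validated model and its covariance suffice to attain this limit.
- For $\ell_1$ predictors we obtain the **whole trade-off curve** between data length and cost (Corollary 1). It starts at the universal point $N=\rho\log\rho$.
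- We show that consistent designs, including unconstrained FCE control fed with consistent estimates, **lose bounded cost** below an explicit data length (Corollary 2).

Sections 2 and 3 set up the problem, and Section 4 states the main results. Sections 5–7 treat $\ell_1$ predictors, the FCE and an example. The longer proofs are in the Appendix.

**Notation.** We write $\ell=\log\rho$. The delay variable is $\zeta$, so stable transfer functions are analytic in the unit disc, and $F(\omega)$ stands for $F(e^{i\omega})$. A function is *real* if its coefficients are. Integrals $\int$ and measures $|E|$ refer to normalized measure on the circle. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Moreover, $\|F\|_2^2=\int\|F\|_F^2$, and $\|F\|_\infty$ is the supremum of $\|F\|$ over the disc. Vertical stacking is written $[X;Y]$.

## 2 From open-loop to closed-loop data-driven control

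Let $z=[y;u]\in\mathbb R^d$, with $p$ outputs, $m$ inputs and $d=p+m$. A plant $\theta=(\phi_1,\dots,\phi_\rho)$ obeys

$$R_\theta(\zeta)z=e,\qquad R_\theta(\zeta)=[I_p\;\;0]-\sum_{k=1}^\rho\phi_k\zeta^k .$$

We set $\|\theta-\theta'\|=\|R_\theta-R_{\theta'}\|_2$.

The training input is generated by $S(\zeta)z=v$. Here $S$ is a known real $m\times d$ polynomial of degree at most $\rho$, with $S(0)=[0\;\;S_0]$ and $S_0$ invertible. This covers open-loop experiments as well as closed-loop experiments on unstable plants. Define

$$A_\theta=[R_\theta;S],\qquad W_\theta=A_\theta^{-1},\qquad \Phi_\theta=W_\theta W_\theta^*,$$

so that $\Phi_\theta$ is the training spectrum. The model class is

$$\Theta_\rho(M)=\{\theta:\ \|A_\theta\|_\infty\le M,\ \|W_\theta\|_\infty\le M\}.$$

A *controller* is a law $u=K(\zeta)y$, where $K$ is any real formal power series with $K(0)=0$. The map from $e$ to $z$ and its cost are

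$$T_{\theta,K}=[I;K]\,\big(R_\theta[I;K]\big)^{-1},\qquad J_\theta(K)=\|\Lambda T_{\theta,K}\|_2^2 .$$

The weight $\Lambda$ is fixed and invertible, and $J_\theta(K)=\infty$ if $T_{\theta,K}\notin H_2$. Thus $J_\theta(K)$ is the limit of $\mathbb E|\Lambda z(t)|^2$ for the loop started at rest. With $Q=ST_{\theta,K}$ we have the Youla form

$$T_{\theta,K}=T_\theta(Q):=W_\theta[I;Q],\qquad Q(0)=0 .$$

The choice $Q=0$ is the experiment's own controller, with the excitation $v$ switched off.

A *design* is any measurable, possibly randomized, map from $z(1),\dots,z(N)$ to a controller. Unconstrained receding-horizon regulators with quadratic costs and regularizers are designs in this sense.

**Problem 1.** Find the smallest level that some design keeps $J_\theta(K)$ below, with probability tending to one, uniformly over the plants near a given one.

## 3 High level assumptions and the uncertainty of the loop

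**Assumption 1.** The vectors $\xi(t)=[e(t);v(t)]$, $t\ge1$, are independent $\mathcal N(0,I_d)$, and the experiment starts at rest.

**Assumption 2.** $\rho\to\infty$ and $N/(\rho\log\rho)\to\alpha\in(0,\infty)$.

Let $Z_n(\zeta)=[\zeta I_d;\dots;\zeta^nI_d]$ and define

$$\Gamma_{\theta,n}=\int Z_n\Phi_\theta Z_n^*,\qquad \kappa_{\theta,n}=Z_n^*\Gamma_{\theta,n}^{-1}Z_n,\qquad \kappa_\theta=\kappa_{\theta,\rho}.$$

The matrix $\Gamma_{\theta,\rho}$ is the stationary covariance of the regressors. Hence $N^{-1}\Gamma_{\theta,\rho}^{-1}\otimes I_p$ is the population version of the parameter covariance used in [1].

An error $\Delta(\zeta)$ in the predictor enters a loop $T$ through the gain $\Delta T$. Under this covariance, each row of $\Delta T$ has covariance $T^*\kappa_\theta T/N$. We therefore set, for $X\in\mathbb C^{d\times p}$,

$$\gamma_\theta(\omega,X)=(\ell/N)^{1/2}\,\|\kappa_\theta(\omega)^{1/2}X\|,$$

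and introduce the mixed $H_2/H_\infty$ value

$$V_\theta=\inf_Q\Big\{\|\Lambda T_\theta(Q)\|_2^2:\ \gamma_\theta\big(\omega,T_\theta(Q)(\omega)\big)\le1\ \text{ for all }\omega\Big\}.\tag{1}$$

The infimum is over real polynomials with $Q(0)=0$. The problem is convex.

**Assumption 3.** The reference plants $\theta^\circ=\theta^\circ_\rho$ lie in $\Theta_\rho(M^\circ)$, and $\gamma_{\theta^\circ}(\omega,T_{\theta^\circ}(0)(\omega))\le\gamma_0<1$ for all $\omega$. The constants $M^\circ$ and $\gamma_0$ do not depend on $\rho$.

A superscript $\circ$ denotes evaluation at $\theta^\circ$. No decay of the coefficients is required. By the next lemma, the bound on $\gamma^\circ$ holds for large $\rho$ whenever $\alpha>(M^\circ)^4$. For $\ell_1$ predictors, $\alpha>1$ will suffice.

We fix any sequence $\eta_\rho\to0$ with $\eta_\rho\ge1/\ell$, and use the neighborhoods

$$\mathcal U_\rho=\{\theta\in\Theta_\rho(M):\ \|\theta-\theta^\circ\|\le\eta_\rho\}.$$

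The reproducing-kernel view of variance in the following lemma is classical [13,14].

**Lemma 1.** *Let $\theta,\theta'\in\Theta_\rho(M)$.*

(a) *For $t\in\mathbb C^d$, the number $t^*\kappa_{\theta,n}(\omega)t$ is the maximum of $|w(\omega)t|^2$ over complex row polynomials $w$ supported on $n$ given consecutive powers, with $\|wW_\theta\|_2\le1$. In particular, $\kappa_{\theta,n}$ increases with $n$ and $nM^{-2}I\preceq\kappa_{\theta,n}\preceq nM^2I$. Also, $\int\operatorname{tr}(\kappa_{\theta,n}\Phi_\theta)=nd$.*

(b) *$\kappa_{\theta,\rho+s}=\kappa_\theta+sA_\theta^*A_\theta$ for all integers $s\ge0$.*

(c) *$\int\|\kappa_\theta-\kappa_{\theta'}\|_*\le\rho M^4\int\|\Phi_\theta-\Phi_{\theta'}\|_*$.*

**Proof.** Part (a) follows from Cauchy–Schwarz and the definitions.

For (b), use the inner product $\int w\Phi_\theta w'^*$. The rows of $\zeta^jA_\theta$, $0\le j<s$, are orthonormal. They are also orthogonal to all polynomials supported on the powers $s,\dots,s+\rho-1$. By dimension, the two families span the polynomials of degree less than $\rho+s$, so their kernels add.

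For (c), note that $\int Z_\rho Z_\rho^*=I$ and $\|Z_\rho\|^2=\rho$. The left side is therefore at most $\|\Gamma_{\theta,\rho}^{-1}-\Gamma_{\theta',\rho}^{-1}\|_*\le M^4\|\Gamma_{\theta,\rho}-\Gamma_{\theta',\rho}\|_*$, which is at most the right side. ∎

## 4 A closed-loop separation principle

### 4.1 The limit for all designs

**Theorem 1 (Strong converse).** *Under Assumptions 1–3 there is $M_0=M_0(M^\circ,\gamma_0,\alpha)$ such that, for every $M\ge M_0$ and $\varepsilon>0$,*

$$\lim_{\rho\to\infty}\ \sup_{\text{designs}}\ \inf_{\theta\in\mathcal U_\rho}\ \mathbb P_\theta\big[J_\theta(K)\le V^\circ-\varepsilon\big]=0 .$$

The design may know $\theta^\circ$, and its controllers may have any order. The theorem is a consequence of the following structural statement.

**Proposition 1.** *In the setting of Theorem 1, fix $C_0>0$ and $\mu\in(0,1)$. There are $\sigma\in(0,\mu]$ and priors $\Pi_\rho$ on $\mathcal U_\rho$ such that, with $r=1-\sigma/\rho$ and $T=T_{\theta,K}$,*

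$$\mathbb P_{\Pi_\rho}\Big[\|T\|_2\le C_0\ \text{ and }\ \big|\{\omega:\gamma^\circ(\omega,T(re^{i\omega}))\ge1+\mu\}\big|\ge\mu\Big]\to0$$

*uniformly over all designs.*

**Proof.** See the Appendix for both results. ∎

The mechanism is as follows. A perturbation of bandwidth about $1/\rho$ goes unnoticed with probability about $\rho^{-a^2}$, where $a$ is its normalized size, and there are almost $\rho$ places to put one. When $a<1$, some of these perturbations stay hidden. One of them destabilizes the loop unless the constraint in (1) nearly holds.

### 4.2 A design that attains the limit

The design uses $S$, the bound $M$ and a tolerance $\varepsilon\in(0,1/10)$. It does not use $\theta^\circ$.

Let $n=\lceil\ell^{1/2}\rceil$ and $N_0=\lceil\rho\ell^{1/2}\rceil$, and let $N_1$ be the largest multiple of $2n$ not exceeding $N-N_0$. Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. For $k=1,\dots,N_1/2$ put

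$$h(t)=\sin\psi\Big(\frac t{N_0}\Big)\cos\psi\Big(\frac{t-N_1}{N_0}\Big),\quad \omega_k=\frac{(2k-1)\pi}{N_1},\quad \hat z_k=\frac1{\sqrt{N_1}}\sum_th(t)z(t)e^{i\omega_kt}.$$

Split $(0,\pi)$ into equal *bins*, each containing $n$ of the $\omega_k$. On each bin, let $\hat\Phi$ be the average of the corresponding $\hat z_k\hat z_k^*$, and set $\hat\Phi(-\omega)=\overline{\hat\Phi(\omega)}$. Finally, let

$$\chi_\omega(x)=\frac{(1-r_0)^2}{|1-r_0e^{i(x-\omega)}|^2},\qquad r_0=1-\frac{\ell^{1/8}}{\rho}.$$

1. **Identify.** Let $\tilde\theta$ minimize the least-squares criterion $\int\operatorname{tr}(R_\theta\hat\Phi R_\theta^*)$ over $\Theta_\rho(M)$. A tilde denotes evaluation at $\tilde\theta$.

2. **Validate.** Let $\mathcal V$ be the set of frequencies such that
$$\operatorname{dist}(\omega,\pi\mathbb Z)>\rho^{-1/2},\qquad M^2\!\int\chi_\omega\|\hat\Phi-\tilde\Phi\|_*<\frac{\varepsilon\ell}N,\qquad \tilde\gamma\big(\omega,\tilde T(0)(\omega)\big)<1-3\varepsilon .$$

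3. **Optimize.** Choose a real polynomial $Q$ with $Q(0)=0$ that minimizes $\|\Lambda\tilde T(Q)\|_2^2$ to within $\varepsilon$, subject to
$$\tilde\gamma\big(\omega,\tilde T(Q)(\omega)\big)\le1-2\varepsilon\ \text{ on }\mathcal V,\qquad \|Q(\omega)\|\le\frac1{2M^4}\ \text{ off }\mathcal V.\tag{2}$$
Apply the controller $(S-Q\tilde R)z=0$.

Since $Q=0$ is strictly feasible, $Q$ can be taken with rational coefficients, which makes the choice measurable. Step 2 is in the spirit of model error modeling [15].

**Theorem 2 (Separation principle).** *Let Assumptions 1 and 2 hold.*

(i) *For large $\rho$ and every $\theta\in\Theta_\rho(M)$, the resulting loop is internally stable with probability at least $1-\rho^{-\varepsilon/2}$.*

(ii) *If also Assumption 3 holds, $M\ge M^\circ$ and $\varepsilon<(1-\gamma_0)/4$, then*
$$\lim_{\rho\to\infty}\ \inf_{\theta\in\mathcal U_\rho}\ \mathbb P_\theta\big[J_\theta(K)\le V^\circ+C\varepsilon\big]=1,$$
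*where $C$ depends only on $p,m,\Lambda,\alpha,M,\gamma_0$.*

**Proof.** See the Appendix. ∎

Theorems 1 and 2 solve Problem 1: the answer is $V^\circ+o(1)$. Step 3 sees the data only through the model, its covariance and the validated set. In this asymptotic sense, no direct method improves on an indirect one.

**Remark 1 (Why a neighborhood).** At a single plant, a design could ignore the data and return that plant's optimal controller. As in [9], uniformity over a neighborhood rules this out.

## 5 The case of an $\ell_1$ predictor

Consider a fixed plant with $\sum_k\|\phi_k\|<\infty$, as in [1], and a fixed polynomial $S$. Assume that $A=[R;S]$ is invertible on the closed disc, and write $W=A^{-1}$ and $\Phi=WW^*$. Let $\theta^\circ_\rho$ be the truncation to $\rho$ lags. For $\alpha\ge1$ define

$$V(\alpha)=\inf_Q\big\{\|\Lambda T\|_2^2:\ T=W[I;Q],\ \ TT^*\preceq\alpha\Phi\ \text{ at all frequencies}\big\},$$

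with $Q$ as in (1). The constraint is equivalent to $\|Q\|_\infty^2\le\alpha-1$. Let $Q_\star$ be the unconstrained minimizer over strictly causal $Q\in H_2$, and let $J_\star$ be its cost.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

(i) *If $\alpha>1$, then Assumption 3 holds for large $\rho$, and Theorems 1 and 2 hold with $V^\circ$ replaced by $V(\alpha)$.*

(ii) *$V(\alpha)=J_\star$ if and only if $\alpha\ge1+\|Q_\star\|_\infty^2$.*

(iii) *If $\alpha\le1$, then for each $\varepsilon>0$ and all sufficiently large $M$, the conclusion of Theorem 1 holds with $V^\circ$ replaced by $V(1)$. This is the cost of the experiment's own controller.*

**Proof.** The truncations $A^\circ$ converge to $A$ uniformly on the closed disc. For a large fixed $k$, the spectra of $\theta^\circ_k$ and $\theta^\circ_\rho$, $\rho\ge k$, thus agree up to a factor arbitrarily close to one. By Lemma 1(a), so do their kernels with $\rho$ coefficients. Lemma 1(b), applied to $\theta_k^\circ$, then gives $\kappa^\circ/\rho\to A^*A$ uniformly. Hence

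$$\gamma^\circ(\omega,X)=(\alpha^{-1/2}+o(1))\,\|A^\circ(\omega)X\|\tag{3}$$

uniformly in $\omega$ and $X$. Rescaling $Q$ shows that $V$ is continuous on $[1,\infty)$, and (i) follows.

For (ii), if $\|Q_\star\|_\infty^2\le\alpha-1$, the Fejér means of $Q_\star$ are feasible and converge in $H_2$. Otherwise $Q_\star$ lies outside the $H_2$-closure of the feasible set, and the cost is strongly convex.

For (iii), a design may ignore part of its data. So apply (i) with a ratio $\alpha'>1$ such that $V(\alpha')\ge V(1)-\varepsilon/2$. ∎

The point $N=\rho\log\rho$ depends neither on the plant nor on the numbers of inputs and outputs, nor on the excitation level.

The gap $V(\alpha)-J_\star$ is purely statistical. Indeed, if $\theta\in\mathcal U_\rho$ were known, a fixed polynomial $Q$ close to $Q_\star$ would give a cost close to $J_\star$.

## 6 Connection with the Final Control Error

The FCE regularizer is the mean squared equation error caused by parameter uncertainty. With unit weight and the covariance of Section 3, this error has the value $p\int\operatorname{tr}(T^*\kappa_\theta T)/N$ per sample along a stationary loop $T$.

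So the FCE penalizes the *average* of the variance over frequency, whereas (1) bounds its *peak*. Under Assumption 2 the average is $O(1/\ell)$ for loops of bounded cost. It vanishes in the very regime where the peak constraint is active.

**Corollary 2.** *In the setting of Corollary 1(i), with $M\ge M_0$, consider a design whose controllers converge to a fixed $K_\infty$, coefficient by coefficient, in probability, uniformly over $\mathcal U_\rho$. Let $W[I;Q_\infty]$ be the loop formed by $K_\infty$ and the $\ell_1$ plant. If $\alpha<1+\|Q_\infty\|_\infty^2$, then for every $C'>0$,*

$$\inf_{\theta\in\mathcal U_\rho}\mathbb P_\theta[J_\theta(K)\le C']\to0 .$$

**Proof.** Suppose not, and fix $\mu$. By Proposition 1 we can select, along a subsequence, realizations with three properties:

- their loops $T_\rho$ are bounded in $H_2$;
- their controllers converge coefficientwise to $K_\infty$;
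- $\gamma^\circ(\omega,T_\rho(re^{i\omega}))<1+\mu$ off a set of measure $\mu$.

Then $A^\circ(\zeta)T_\rho(r\zeta)\to[I;Q_\infty(\zeta)]$ inside the disc. By (3), the Poisson formula and Cauchy–Schwarz,

$$\|[I;Q_\infty(\zeta)]\|\le\sqrt\alpha\,(1+\mu)+C(\zeta,C')\sqrt\mu .$$

Letting $\mu\to0$ gives $1+\|Q_\infty\|_\infty^2\le\alpha$, a contradiction. ∎

**Remark 2 (FCE control).** Take the unconstrained FCE regulator of [1], with fixed horizon and weights. Each of its gains is a continuous function of finitely many estimated coefficients and covariance entries. Suppose that the coefficients are consistent and the covariance tends to zero, in probability and uniformly over $\mathcal U_\rho$. Then Corollary 2 applies, with $K_\infty$ the model-based predictive controller. The FCE regulator therefore fails in the same range of $\alpha$ as certainty equivalence.

By (10) below, these hypotheses hold for $\tilde\theta$ with covariance $N^{-1}\tilde\Gamma_\rho^{-1}\otimes I_p$. We do not prove them for unconstrained least squares.

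## 7 An example

Let $y(t)=bu(t-1)+e(t)+ce(t-2)$ with $|c|<1$, which has an infinite $\ell_1$ predictor. Take a white training input $u=sv$, $s>0$, and the cost $\mathbb E[y^2+\lambda u^2]$, $\lambda>0$. Then

$$T=[\,1+c\zeta^2+bs\zeta Q;\ sQ\,].$$

Only the coefficient of $\zeta$ in $Q$ can lower the cost, and its modulus is at most $\|Q\|_\infty$. Hence

$$V(\alpha)=1+(|c|-|b|x)^2+\lambda x^2,\qquad x=\min\Big\{\frac{|bc|}{b^2+\lambda},\ s\sqrt{\alpha-1}\Big\}.$$

For $b=1$, $c=0.8$, $s=0.2$ and $\lambda=0.01$, the limit is $1.64$ at $\alpha=1$ and about $1.16$ at $\alpha=5$. It reaches $J_\star\approx1.006$ at $\alpha\approx16.7$. At $\alpha=5$, every design that is consistent for the optimal controller has unbounded cost on nearby plants, whereas the design of Section 4.2 guarantees a cost arbitrarily close to $V(5)$.

## 8 Concluding remarks and future directions

For long Gaussian ARX models, the closed-loop value of a data set is given by the mixed $H_2/H_\infty$ problem (1). A validated model and its covariance suffice, with uncertainty entering as a constraint at each frequency.

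The results are asymptotic, and the proofs give slow convergence. Step 1 uses the bound $M$ and is not a convex problem. Unknown noise covariance, hard constraints, and nonlinear or adaptive controllers are not covered.

## Appendix

Throughout, $\rho$ is large. The letter $C$ denotes constants that depend only on $p,m,\Lambda,\alpha,M,\gamma_0$, and all estimates are uniform in the plant.

We use standard facts on Poisson integrals and outer functions [16]. We also use Bernstein's inequality $\|F'\|_\infty\le\rho\|F\|_\infty$ for polynomials of degree at most $\rho$. By Lemma 1(a),

$$C^{-1}\|X\|\le\gamma_\theta(\omega,X)\le C\|X\|.$$

The first lemma is a version of a construction due to Havin [17].

**Lemma 2.** *For each $\varepsilon'\in(0,1)$ there is $\mu'\in(0,\varepsilon']$ with the following property. For every closed symmetric set $E$ with $|E|\le\mu'$, there is a real polynomial $g$ such that*

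$$\operatorname{dist}(g(\omega),[0,1])\le\varepsilon'\ \text{ for all }\omega,\qquad |g|\le\varepsilon'\text{ on }E,\qquad \|1-g\|_2\le\varepsilon' .$$

**Proof.** Choose $\beta\in(0,1)$ so that $x\mapsto1/(1+x)$ maps the sector $|\arg x|\le\beta\pi/2$ to within $\varepsilon'/2$ of $[0,1]$. Put $\lambda=(2/\varepsilon')^{1/\beta}$.

Approximating a continuous even majorant of $\lambda\mathbf 1_E$ by cosine polynomials gives a real polynomial $G$ with $\operatorname{Re}G>0$ on the closed disc, $\operatorname{Re}G\ge\lambda$ on $E$, and $G(0)\le2\lambda\mu'$. Let $g_0=1/(1+G^\beta)$. Then $|g_0|\le\varepsilon'/2$ on $E$, and

$$\|1-g_0\|_2^2\le\int|G|^\beta\le\frac{G(0)^\beta}{\cos(\beta\pi/2)}.$$

Take $\mu'$ small, and approximate $g_0$ uniformly by a real polynomial. ∎

### Proof of Proposition 1

Separated bumps are the usual device for supremum-norm lower bounds [18], and the change of measure in Step 4 is a discrete form of the Mecke identity [19]. The additional ingredient is that at most one bump can be critical for stability.

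*Step 1: perturbations.* Let $s=\lfloor\rho/\ell\rfloor$ and $\nu=\rho-2s$. For $\omega\in(0,\pi)$ define

$$f_\omega(\zeta)=\Big(\frac1s\sum_{j=0}^{s-1}\zeta^je^{-ij\omega}\Big)^2,\qquad k_\omega(\zeta)=\kappa^\circ_\nu(\omega)^{-1/2}Z_\nu(\omega)^*(\Gamma^\circ_\nu)^{-1}Z_\nu(\zeta),$$

and $b_\omega=(\ell/N)^{1/2}f_\omega k_\omega$. The polynomial $b_\omega$ is supported on the powers $1,\dots,\rho$. We have

$$\int k_\omega\Phi^\circ k_\omega^*=I,\qquad b_\omega(e^{i\omega})=(\ell/N)^{1/2}\kappa_\nu^\circ(\omega)^{1/2},\qquad |f_\omega(\zeta)|\le\min\Big\{1,\frac4{s^2|1-\zeta e^{-i\omega}|^2}\Big\}.$$

Put $a=1/(1+\mu/4)$. A *mark* is a pair $x=(\omega,B)$ with $B\in\mathbb C^{p\times d}$ and $\|B\|_F\le a$. Let $w_x=Bb_\omega$. Let $\delta_x$ be the real polynomial obtained by adding to $w_x$ its *mirror*, the polynomial with conjugated coefficients.

By Lemma 1(a) and the maximum principle,

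$$\|w_xW^\circ\|_2^2\le\frac{a^2\ell}N,\qquad \|w_x(\omega')X\|\le|f_\omega(\omega')|\,\gamma^\circ(\omega',X),\qquad \|w_x(\zeta)\|\le C|f_\omega(\zeta)|.\tag{4}$$

Similarly $\|b_\omega\|_\infty\le C$. Also $\|b_\omega(e^{i\omega})^{-1}\|\le C$.

*Step 2: the prior.* Fix $\beta\in(a^2,1)$ and split $(0,\pi)$ into $H=\lfloor\rho^\beta\rfloor$ equal cells. Independently, each cell is empty with probability $1-1/\ell$, and otherwise carries one mark. The matrix of the mark is uniform in its ball. Its frequency is uniform in the cell, with a fraction $1/\ell$ removed at each end.

For a configuration $\mathsf X$ of marks, let $\delta_{\mathsf X}=\sum_{x\in\mathsf X}\delta_x$ and $R_{\mathsf X}=R^\circ-\delta_{\mathsf X}$.

The frequencies of the marks and of their mirrors are separated by at least $\pi/(H\ell)$. At any point of the closed disc, the sum of the corresponding $|f|$, with the nearest one omitted, is therefore

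$$O\big((H\ell^2/\rho)^2\big)=o(1).\tag{5}$$

The same bound holds for the full sum at any point of an empty cell or of its mirror image.

By (4) and (5), $\|\delta_{\mathsf X}T^\circ(0)\|_\infty\le\gamma_0+o(1)$, and $\|\delta_{\mathsf X}\|_\infty$ is bounded in terms of $M^\circ$ and $\alpha$. The matrix $A_{\mathsf X}W^\circ$ is block upper triangular, with diagonal blocks $I-\delta_{\mathsf X}T^\circ(0)$ and $I$. Hence the plant lies in $\Theta_\rho(M_0)$ for some $M_0(M^\circ,\gamma_0,\alpha)$.

Moreover,

$$\|\delta_{\mathsf X}\|_2\le C(H/\rho)^{1/2}+O\big((H\ell^2/\rho)^2\big)\le1/\ell .$$

We have thus defined a prior $\Pi_\rho$ on $\mathcal U_\rho$.

*Step 3: likelihood ratios.* Let $x$ be a mark in an empty cell of $\mathsf X$. The likelihood ratio $L_x$ of $\mathsf X\cup\{x\}$ against $\mathsf X$ satisfies, under $\mathsf X$,

$$\log L_x=\sum_{t=1}^Ne(t)^\top(\delta_xz)(t)-\frac12\sum_{t=1}^N|(\delta_xz)(t)|^2 .$$

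On the cell and its mirror image, $W_{\mathsf X}=W^\circ+o(1)$. Outside the cell, $f_\omega=o(1)$, so the energy of $w_x$ there is $o(1/\rho)$. By (4),

$$N\|\delta_xW_{\mathsf X}\|_2^2\le(2a^2+o(1))\ell .$$

The second sum equals $|G\xi|^2$, where $G$ is a finite Toeplitz section of $\delta_xW_{\mathsf X}$. Its mean is $\|G\|_F^2\le(2a^2+o(1))\ell$, and its variance is at most $2\|G\|^2\|G\|_F^2=O(\ell)$. The first sum is a martingale with variance $\|G\|_F^2$. Chebyshev's inequality gives, uniformly in $\mathsf X$ and $x$,

$$\mathbb P_{\mathsf X}\big[L_x<\rho^{-(a^2+\beta)/2}\big]\to0.\tag{6}$$

*Step 4: critical marks are rare.* Let $\sigma,C_1,C_2,\tau$ be positive constants, and put

$$\zeta_\omega=(1-\sigma/\rho)e^{i\omega},\qquad \zeta'_\omega=(1-C_2/\rho)e^{i\omega}.$$

Call $x=(\omega,B)$ *critical* for $(\mathsf X,K)$ if its cell is empty in $\mathsf X$, the loop $T=T_{\mathsf X,K}$ is in $H_2$, and

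$$\|T(\zeta_\omega)\|\le C_1,\qquad \mathcal P[\|T\|](\zeta'_\omega)\le C_1,\qquad |\det(I-\delta_xT)(\zeta_\omega)|\le\tau .\tag{7}$$

Here $\mathcal P$ is the Poisson integral, so that $\|T\|\le\mathcal P[\|T\|]$ in the disc.

By (4), $\|\delta_x\|_2\le C\rho^{-1/2}$, whence $\|\delta_x(\zeta'_\omega)\|\le CC_2^{-1/2}$. Given $C_1$, fix $C_2\ge1$ so large that $C_1\|\delta_x(\zeta'_\omega)\|\le1/(4p)$.

**Claim.** If $\tau$ is small enough in terms of $\sigma,C_1,C_2$, then for every $\mathsf X$ and $K$, at most one $x\in\mathsf X$ is critical for $(\mathsf X\setminus\{x\},K)$.

Suppose that $x=(\omega,B)$ and $x'$ both are. Let $T$ and $T'$ be the loops of $\mathsf X\setminus\{x\}$ and $\mathsf X\setminus\{x'\}$. The matrices $R_{\mathsf X\setminus\{x'\}}T$ and $R_{\mathsf X\setminus\{x\}}T'$ are analytic in the disc and inverse to each other. Therefore

$$F=\det\big(I-\delta_xT+\delta_{x'}T\big)$$

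has no zeros in the disc.

By (5), $\delta_{x'}=o(1)$ at $\zeta_\omega$ and $\zeta'_\omega$. So (7) gives $|F(\zeta_\omega)|\le2\tau$ and $|F(\zeta'_\omega)|\ge1/2$.

Since $\log|F|\le C\|T\|$, the function $C\mathcal P[\|T\|]-\log|F|$ is harmonic and nonnegative. Harnack's inequality between $\zeta_\omega$ and $\zeta'_\omega$ yields

$$\log\frac1{2\tau}\le\frac{2C_2}\sigma\,(CC_1+\log2).$$

This is false for small $\tau$, which proves the claim.

Now draw an extra mark $x$, independently of $\mathsf X$, the data and $K$, by choosing a cell uniformly and using its mark distribution. Take the expectation of the count in the claim. In each term, remove the mark and change the law of the data accordingly. The prior odds of occupation are $1/(\ell-1)$, and the design depends on the plant only through the data. Hence

$$1\ge\frac H{\ell-1}\,\mathbb E\big[L_x\mathbf 1\{x\text{ critical for }(\mathsf X,K)\}\big].$$

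Together with (6), this gives

$$\mathbb P[x\text{ critical for }(\mathsf X,K)]\le\frac{\ell\,\rho^{(a^2+\beta)/2}}H+o(1)\to0.\tag{8}$$

*Step 5: a violated constraint makes critical marks frequent.* With probability tending to one, the occupied cells have total measure $o(1)$. Assume this, and assume the event in the proposition.

By Lemma 1(a), $\kappa^\circ\succeq\kappa^\circ_\nu$ and $\int\operatorname{tr}((\kappa^\circ-\kappa^\circ_\nu)\Phi^\circ)=2sd=o(\rho)$. So $\kappa^\circ_\nu\succeq(1-o(1))\kappa^\circ$ off a set of measure $o(1)$.

Choose $C_1=C_1(C_0,\mu)$ so that, by Markov's inequality, the first two conditions in (7) fail on measure at most $\mu/4$. With conditional probability at least $\mu/2$, the frequency $\omega$ of the extra mark then lies in an empty cell, meets these two conditions, and satisfies

$$\|b_\omega(e^{i\omega})T(\zeta_\omega)\|\ge(1-o(1))(1+\mu).$$

By Bernstein's inequality, $b_\omega(\zeta_\omega)=(I+O(\sigma))\,b_\omega(e^{i\omega})$. Fix $\sigma\le\mu$ so small that $Y=b_\omega(\zeta_\omega)T(\zeta_\omega)$ has norm at least $1+\mu/2$. Then fix $C_2$ and $\tau$ as in Step 4.

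Let $Yv_1=\|Y\|u_1$ with unit vectors $u_1,v_1$, and put $B_0=v_1u_1^*/\|Y\|$. Then

$$\det(I-B_0Y)=0,\qquad \|B_0\|_F\le\frac1{1+\mu/2}<a .$$

We have $\|Y\|\le CC_1$, and the mirror term is $o(1)$ at $\zeta_\omega$. So every $B$ in a ball around $B_0$, of radius independent of $\rho$, gives a critical mark.

The conditional probability that $x$ is critical is thus bounded below by a positive constant. By (8), the event in the proposition has probability tending to zero. No estimate above depends on the design. ∎

### Proof of Theorem 1

Since $Q=0$ is feasible, $V^\circ\le C$. Hence $J_\theta(K)\le V^\circ$ implies $\|T\|_2\le C_0$ for a fixed $C_0$, where $T=T_{\theta,K}$. Write $T_r(\zeta)=T(r\zeta)$.

By Proposition 1, it suffices to prove the following deterministic statement for small $\mu$. If $\theta\in\mathcal U_\rho$, $\|T\|_2\le C_0$, and $\gamma^\circ(\omega,T_r(\omega))<1+\mu$ off a set of measure $\mu$, then $V^\circ<J_\theta(K)+\varepsilon$.

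Let $G$ be the open set on which $\gamma^\circ(\omega,T_r(\omega))<1+\mu$ and $\|R_\theta-R^\circ\|<\mu$. Its complement has measure at most $2\mu$. Put $Q(\zeta)=(ST)(r\zeta)$, so that $\|Q\|_2\le C$ and

$$T^\circ(Q)(\zeta)=W^\circ(\zeta)A_\theta(r\zeta)T_r(\zeta).$$

On $G$, Bernstein's inequality gives $T^\circ(Q)=T_r+O(\mu)$. Also on $G$, both $T_r$ and $Q$ are bounded by a constant $C_3$.

Let $g_1$ be the outer function with modulus $\min\{1,C_3/\|Q\|\}$ and $g_1(0)>0$. It is real, and it is continuous on the closed disc because its log-modulus is Lipschitz. Since $-\log g_1(0)\le\int_{G^c}\|Q\|/C_3=O(\mu^{1/2})$, we get

$$\|1-g_1\|_2^2\le2(1-g_1(0))=O(\mu^{1/2}).$$

So the closed symmetric set $E=G^c\cup\{|1-g_1|\ge\mu^{1/8}\}$ has measure $O(\mu^{1/4})$.

Given $\varepsilon'>0$, take $\mu\le\varepsilon'^8$ so small that Lemma 2 applies to $E$, and put $Q_1=gg_1Q$. Up to an error $O(\varepsilon')$, the matrix $T^\circ(Q_1)$ equals $T^\circ(0)$ on $E$, and is a convex combination of $T^\circ(0)$ and $T_r$ off $E$. Therefore $\gamma^\circ(\omega,T^\circ(Q_1)(\omega))\le1+C\varepsilon'$ for all $\omega$.

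Using $\|1-g\|_2\le\varepsilon'$ and $|E|\le\varepsilon'$, we also obtain

$$\|\Lambda T^\circ(Q_1)\|_2^2\le\|\Lambda T_r\|_2^2+C\varepsilon'\le J_\theta(K)+C\varepsilon' .$$

By Assumption 3 and convexity, multiplying $Q_1$ by a suitable factor $1-O(\varepsilon')$ makes the constraint in (1) strict. A uniform polynomial approximation is then feasible. Thus $V^\circ\le J_\theta(K)+C\varepsilon'$, and we choose $\varepsilon'<\varepsilon/C$. ∎

### Two lemmas on local spectral divergence

For positive definite matrices, let

$$D(X)=\operatorname{tr}X-\log\det X-d,\qquad \mathrm{KL}_\theta(\Psi)=D(A_\theta\Psi A_\theta^*),$$

frequency by frequency. For $\theta,\tilde\theta\in\Theta_\rho(M)$, direct expansion gives

$$\mathrm{KL}_\theta(\tilde\Phi)=\mathrm{KL}_\theta(\Psi)-\mathrm{KL}_{\tilde\theta}(\Psi)+\operatorname{tr}\big[(\Phi_\theta^{-1}-\tilde\Phi^{-1})(\tilde\Phi-\Psi)\big]\le\mathrm{KL}_\theta(\Psi)+M^2\|\Psi-\tilde\Phi\|_* .\tag{9}$$

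**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\theta\in\Theta_\rho(M)$. Then $\mathbb E_\theta\int\mathrm{KL}_\theta(\hat\Phi)=O(\ell^{-1/2})$. Moreover, with probability at least $1-\rho^{-\varepsilon/2}$,*

$$\int\chi_\omega\,\mathrm{KL}_\theta(\hat\Phi)\le(1+\varepsilon)\frac\ell N\qquad\text{for all }\omega\text{ with }\operatorname{dist}(\omega,\pi\mathbb Z)>\rho^{-1/2}.$$

**Proof.** *Whitening.* We have $\sum_jh(t+jN_1)^2=1$ for all $t$. Hence the vectors $N_1^{-1/2}\sum_th(t)\xi(t)e^{i\omega_kt}$ are independent standard circular complex Gaussians.

Write $h(t)=\int_{\mathbb R}\hat h(x)e^{ixt}dx$. The derivative $h'$ consists of two rescaled smooth bumps, so $\int_{\mathbb R}|x\hat h(x)|dx=O(1/N_0)$. By Bernstein's inequality, the commutator of the filter $A_\theta$ with multiplication by $e^{ixt}$ has norm at most $\rho M|x|$ on square-summable sequences. Therefore

$$\|[A_\theta,h]\|=O(\rho/N_0)=O(\ell^{-1/2}).$$

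Now $A_\theta(hz)=h\xi+[A_\theta,h]z$, where $z$ may be truncated to $[1,N]$ and then has norm at most $M|\xi|$. These sequences are supported on at most $2N_1$ consecutive times. On such sequences, the transform to the frequencies $\omega_k$ has norm at most $\sqrt2$. Finally, $A_\theta$ varies by $O(\rho n/N_1)=O(\ell^{-1/2})$ within a bin.

Let $Y_k=A_\theta(c)\hat z_k$, where $c$ is the center of the bin containing $\omega_k$. We have shown that $(Y_k)$ is a standard circular Gaussian vector plus the image of $\xi$ under an operator of norm $O(\ell^{-1/2})$. Its real covariance is thus within a factor $1\pm\epsilon_\rho$ of the standard one, with $\epsilon_\rho=O(\ell^{-1/2})$.

On any $q$ bins, the density of $(Y_k)$ is consequently at most $e^{O(qn\epsilon_\rho)}=e^{O(q)}$ times the density of a standard vector scaled by $\sqrt{1+\epsilon_\rho}$.

*The comparison law.* Under this scaled law, on bin $j$ we have $A_\theta\hat\Phi A_\theta^*=GX_jG^*$ with $G=I+O(\ell^{-1/2})$. Here the $nX_j$ are independent complex Wishart matrices with $n$ degrees of freedom. Since $\operatorname{tr}X\le2D(X)+2d$,

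$$\mathrm{KL}_\theta(\hat\Phi)\le(1+O(\ell^{-1/2}))D(X_j)+O(\ell^{-1/2}).$$

By the Bartlett decomposition [20], $nX_j=LL^*$ with $L$ lower triangular and independent entries. The entries below the diagonal are standard complex Gaussian, and $|L_{ii}|^2$ is Gamma with shape $n-i+1$. With $\varphi(x)=x-1-\log x$,

$$nD(X_j)=\sum_{i>i'}|L_{ii'}|^2+\sum_in\,\varphi(|L_{ii}|^2/n).$$

For $0<\lambda<1$, the Gamma integral and Stirling's formula give

$$\mathbb E\,e^{\lambda n\varphi(|L_{ii}|^2/n)}=\frac{e^{-\lambda n}n^{\lambda n}\,\Gamma((1-\lambda)n-i+1)}{\Gamma(n-i+1)\,(1-\lambda)^{(1-\lambda)n-i+1}}\to(1-\lambda)^{-1/2}.$$

So $\mathbb Ee^{\lambda nD(X_j)}$ is bounded for large $n$. Taking $q=1$ proves the bound on the expectation.

*Windows.* A *window* is a union of $q=\lceil\ell^{3/4}\rceil$ consecutive bins. Its width is of order $\ell^{1/4}/\rho$, and each bin has measure $n/N_1$. Chernoff's bound gives

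$$\mathbb P_\theta\Big[N\int_{\text{window}}\mathrm{KL}_\theta(\hat\Phi)>(1+\tfrac34\varepsilon)\ell\Big]\le\rho^{-\lambda(1+3\varepsilon/4)+o(1)}.$$

There are $\rho^{1+o(1)}$ windows. Choosing $\lambda$ close to one, with probability at least $1-\rho^{-\varepsilon/2}$ no window or mirrored window exceeds this level.

For $\omega$ as in the statement, take a window or mirrored window centered at $\omega$ up to one bin. On it, use $\chi_\omega\le1$. Elsewhere, use $\chi_\omega(x)\le C\ell^{1/4}/(\rho\operatorname{dist}(x,\omega))^2$, where the distance is angular. Cover the rest of the circle by windows and mirrored windows with bounded overlap. The suprema of $\chi_\omega$ over the covered pieces sum to $O(\ell^{-1/4})$, and the claim follows. ∎

**Lemma 4.** *For $\theta,\tilde\theta\in\Theta_\rho(M)$ and any $\omega$, there is a unitary $p\times p$ matrix $U$ such that, for all $X\in\mathbb C^{d\times p}$,*

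$$\big\|\big(UR_\theta(\omega)-\tilde R(\omega)\big)X\big\|^2\le(1+o(1))\,\|\tilde\kappa(\omega)^{1/2}X\|^2\int\chi_\omega\,\mathrm{KL}_\theta(\tilde\Phi).$$

**Proof.** Both plants have the same $S$, so

$$A_\theta\tilde W=\begin{bmatrix}P_1&P_2\\0&I\end{bmatrix},\qquad \mathrm{KL}_\theta(\tilde\Phi)=\|P_1\|_F^2+\|P_2\|_F^2-p-2\log|\det P_1| .$$

Here $P_1$ is analytic and invertible on the closed disc.

Let $\zeta_0=r_0e^{i\omega}$, and choose $U$ so that $UP_1(\zeta_0)$ is positive definite. Then

$$\operatorname{tr}UP_1(\zeta_0)\ge p+\log|\det P_1(\zeta_0)|.$$

The weight $\chi_\omega$ is proportional to the Poisson kernel at $\zeta_0$, which reproduces both $UP_1$ and $\log|\det P_1|$. Put $\Delta=UR_\theta-\tilde R$, so that $\Delta\tilde W=[UP_1-I\;\;UP_2]$. Expanding the square gives

$$\int\chi_\omega\|\Delta\tilde W\|_F^2\le\int\chi_\omega\,\mathrm{KL}_\theta(\tilde\Phi).$$

Let $s=\lceil\rho\ell^{-1/16}\rceil$, so that $s=o(\rho)$ and $r_0^s\to0$. Put

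$$f(\zeta)=(1-r_0)\sum_{j=0}^{s-1}(r_0\zeta e^{-i\omega})^j .$$

Then $f(e^{i\omega})=1-r_0^s$, and $|f|^2\le(1+r_0^s)^2\chi_\omega$ on the circle. The polynomial $f\Delta$ has at most $\rho+s$ coefficients. Apply Lemma 1(a) to its rows, and note that $\tilde\kappa_{\rho+s}\preceq(1+M^4s/\rho)\tilde\kappa$ by Lemma 1(b). ∎

### Proof of Theorem 2

*Stability.* Work on the event of Lemma 3. For $\omega\in\mathcal V$, inequality (9) and Step 2 of the design give

$$\int\chi_\omega\mathrm{KL}_\theta(\tilde\Phi)\le(1+2\varepsilon)\ell/N.$$

For $0\le t\le1$ let $F_t=R_\theta\tilde T(tQ)=P_1+tP_2Q$. By convexity, $tQ$ satisfies (2). Since $\tilde R\tilde T(tQ)=I$, Lemma 4 yields on $\mathcal V$

$$\|UF_t(\omega)-I\|\le(1+o(1))(1+2\varepsilon)^{1/2}(1-2\varepsilon)\le1-\varepsilon .$$

Off $\mathcal V$, we use $\|P_1^{-1}\|\le M^2$, $\|P_2\|\le M^2$ and (2) to get $\|F_t^{-1}\|\le2M^2$.

So $\det F_t$ never vanishes on the circle. By the argument principle, $\det F_1$, like $\det F_0=\det P_1$, has no zeros in the closed disc. Moreover,

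$$\|F_1^{-1}\|_\infty\le\max\{1/\varepsilon,2M^2\}.$$

The polynomial matrix describing the closed loop satisfies

$$\begin{bmatrix}R_\theta\\S-Q\tilde R\end{bmatrix}\tilde W=\begin{bmatrix}P_1&P_2\\-Q&I\end{bmatrix},$$

and the right side has determinant $\det F_1$. This proves (i).

*Consistency.* The integral $\int\log|\det A_\theta|=\log|\det S_0|$ is constant over the class. Hence $\tilde\theta$ minimizes $\int\mathrm{KL}_{\theta'}(\hat\Phi)$ over $\theta'\in\Theta_\rho(M)$.

By Lemma 3, both $\int\mathrm{KL}_{\tilde\theta}(\hat\Phi)$ and $\int\mathrm{KL}_\theta(\hat\Phi)$ are $O_P(\ell^{-1/2})$. Since $\|X-I\|_*\le C(D(X)^{1/2}+D(X))$,

$$\int\|\hat\Phi-\tilde\Phi\|_*+\int\|\hat\Phi-\Phi_\theta\|_*=O_P(\ell^{-1/4}).$$

As $P_1(0)=I$, we have $\int\mathrm{KL}_\theta(\tilde\Phi)=\|(R_\theta-\tilde R)\tilde W\|_2^2$. Using (9) with $\Psi=\Phi_\theta$,

$$\|\tilde\theta-\theta\|^2\le M^4\int\|\tilde\Phi-\Phi_\theta\|_*=O_P(\ell^{-1/4}).\tag{10}$$

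*True and nominal cost.* The true loop is $T_{\theta,K}=\tilde T(Q)F_1^{-1}$, where $F_1=I+(R_\theta-\tilde R)\tilde T(Q)$. By (2), $\|\tilde T(Q)\|_\infty\le C$. With (10) and the bound on $F_1^{-1}$, this gives

$$J_\theta(K)=\|\Lambda\tilde T(Q)\|_2^2+o_P(1).\tag{11}$$

*The nominal cost.* Let $\theta\in\mathcal U_\rho$, so that $\|\tilde\theta-\theta^\circ\|=o_P(1)$. Then $\|\tilde W-W^\circ\|_2=o_P(1)$, and by Lemma 1(c), $\int\|\tilde\kappa-\kappa^\circ\|/\rho=o_P(1)$.

Fix $\varepsilon'>0$, small in terms of $\varepsilon$. Let $E$ be the closed symmetric set of frequencies that are not in $\mathcal V$, or at which

$$\|\tilde W^*\tilde\kappa\tilde W-W^{\circ*}\kappa^\circ W^\circ\|\ge\varepsilon'\rho .$$

We check that $|E|=o_P(1)$. The last inequality holds on measure $o_P(1)$ by the convergence just shown. For the same reason, and because $\gamma_0<1-4\varepsilon$, the third test in Step 2 fails on measure $o_P(1)$. The first test fails on measure $o(1)$.

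For the second test, $\int\chi_\omega\le\ell^{1/8}/\rho$, so the average over $\omega$ of its left side is $O_P(\ell^{-1/8}/\rho)$. Its threshold is of order $\varepsilon/\rho$. Markov's inequality shows that it fails on measure $o_P(1)$.

Take $Q^\circ$ feasible in (1) for $\theta^\circ$, with cost at most $V^\circ+\varepsilon$. Feasibility implies $\|Q^\circ\|_\infty\le C$. Put

$$Q_1=\Big(1-\frac{4\varepsilon}{1-\gamma_0}\Big)Q^\circ .$$

By convexity, $\gamma^\circ(\omega,T^\circ(tQ_1)(\omega))\le1-4\varepsilon$ for all $\omega$ and all $t\in[0,1]$.

With probability tending to one, Lemma 2 applies to $E$ and provides a polynomial $g$. For $\varepsilon'$ small enough, $gQ_1$ satisfies (2):

- Off $E$, we have $\tilde\gamma\le1-4\varepsilon+C\sqrt{\varepsilon'}$.
- On $E$, we have $\|gQ_1\|\le C\varepsilon'$. This gives the second constraint in (2). On $E\cap\mathcal V$ it also gives the first, by the third test in Step 2.

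Finally,

$$\|\Lambda\tilde T(gQ_1)\|_2^2\le V^\circ+C\varepsilon+o_P(1).$$

The polynomial chosen in Step 3 is within $\varepsilon$ of optimal, so (11) proves (ii). ∎
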